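\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Existence of Stable Solutions of Nonhomogeneous Split Equality and Split Feasibility Problems:\\ H\"older Smooth versus $C^1$ Constraint Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

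\begin{abstract}
We ask whether a solvable nonhomogeneous split equality or split feasibility problem has at least one solution at which the solution map is Lipschitz-like. Suppose that the constraint sets are closed, normally regular at every point, and countable unions of $C^{1,\alpha}$ manifolds. Then the answer is affirmative for almost all data, for every $\alpha>0$ and in all finite dimensions. H\"older continuity of the derivatives cannot be weakened to continuity, or even to Dini continuity. For three or more equations and sufficiently many unknowns, and for any prescribed probability density on the data, we construct compact normally regular sets such that, with probability as close to one as desired, the problem is solvable and all its solutions are unstable. One of the sets is a box, and the other is $C^1$ diffeomorphic to a box.
\end{abstract}

\noindent\textbf{Keywords:} Split equality problem, split feasibility problem, Lipschitz-likeness, normal regularity, Sard theorem, directional maximal operator, Venetian blind.

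\medskip
\noindent\textbf{2020 Mathematics Subject Classification:} 49J53, 49K40, 90C31, 58C25, 42B25.

\section{Introduction}

The split feasibility problem goes back to Censor and Elfving~\cite{CE}, and the split equality problem to Moudafi~\cite{Mou}. For nonempty closed sets $\cC\subset\R^n$ and $\cQ\subset\R^m$, their nonhomogeneous versions read
\begin{align}
&\text{find }(x,y)\in\cC\times\cQ\text{ with }Ax-By=c\in\R^l,\tag{NSEP}\\
&\text{find }x\in\cC\text{ with }Ax+b\in\cQ.\tag{NSFP}
\end{align}
The sets are fixed, while the \emph{datum} $(A,B,c)$ or $(A,b)$ varies. Call a solution \emph{stable} if the solution map is Lipschitz-like there.

Under normal regularity of the sets, Huong, Xu and Yen~\cite{HXY} characterized the nonzero stable solutions by a condition on normal cones. Convex homogeneous problems are treated in~\cite{HXY0}, and convex problems with moving sets in~\cite{Ud}. The condition of~\cite{HXY} tests a given solution, but does not say whether any solution passes the test. For convex sets, every solution of (NSEP) passes it once $c$ is interior to $A\cC-B\cQ$. In the nonconvex Example~5.1 of~\cite{HXY}, all solutions but one pass it. One may therefore hope that normal regularity gives almost every solvable problem at least one stable solution.

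Earlier results of Sard type do not decide this. Theorems on generic linear perturbations~\cite{Mat,Ich} and on tame maps~\cite{Iof} control all solutions at once, but need at least two derivatives or a tame structure. With one derivative, two examples are close to our question. Buczolich~\cite{Buc} constructed a $C^1$ surface whose tangent planes fill an open set. This gives an open set of data with \emph{some} unstable solution. Kaufman~\cite{Kau} constructed a $C^1$ map of a cube onto a square with derivative of rank at most one. This makes \emph{all} solutions unstable, but for a specially chosen matrix.

We consider normally regular sets that are countable unions of manifolds, and prove two results.
\begin{itemize}
\item If the manifolds are $C^{1,\alpha}$ for some $\alpha>0$, then almost every solvable datum has a stable solution. No relation between $\alpha$ and the dimensions is needed (Theorem~\ref{thm:pos}).
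\item Let $n\ge7$ and $3\le l\le n+m-4$. For $C^1$ manifolds, even with derivatives of modulus $(\ln\frac1r)^{-\gamma}$ for a prescribed $\gamma>0$, a whole ball of data can be solvable while only an arbitrarily small fraction of it has a stable solution (Theorem~\ref{thm:neg}).
\end{itemize}
Within this class of sets the fraction cannot be zero, and no such example exists for $l=1$ (Proposition~\ref{prop:limits}). The case $l=2$ for $C^1$ sets is not decided here.

The first result rests on a logarithmic average of Nikodym maximal operators (cf.~\cite{Cor}). We estimate it by Rademacher--Menshov chaining, a method familiar from directional singular integrals (see~\cite{Dem}). The second combines nested bumps in the manner of~\cite{Kau} with iterated Venetian blinds, which are used in~\cite{Fal} to build sets with prescribed projections.

Section~2 fixes the terminology. Sections~3 and~4 treat (NSEP), and Section~5 transfers the results to (NSFP). Two examples and some conclusions follow.

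For a vector or a matrix, $|\cdot|$ is the largest absolute value of an entry, and $\|\cdot\|$ is the operator norm induced by this vector norm. Lebesgue measure is denoted by $\vol$ and closure by $\cl$. A \emph{box} is a product of compact intervals, which may be points.

\section{Preliminaries}

A vector $v$ is a \emph{regular normal} to a closed set $\Omega$ at $u\in\Omega$ if $\langle v,u'-u\rangle\le o(|u'-u|)$ for $u'\in\Omega$. The \emph{limiting normal cone} $N(u;\Omega)$ consists of the limits of regular normals at points tending to $u$. We call $\Omega$ \emph{normally regular} if, at each of its points, every limiting normal is regular. Convex sets have this property, and it is preserved by products and by $C^1$ diffeomorphisms of the ambient space~\cite[Chapter~6]{RW}.

We call $\Omega$ \emph{piecewise $C^1$} (\emph{piecewise $C^{1,\alpha}$}, where $0<\alpha\le1$) if it is a countable union of embedded $C^1$ ($C^{1,\alpha}$) submanifolds of any dimensions. H\"older conditions are understood locally.

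A set-valued map $F$ is \emph{Lipschitz-like} at a point $(\bar w,\bar u)$ of its graph if, for some constant $\ell$,
\[
\operatorname{dist}(u,F(w'))\le\ell|w-w'|\quad\text{for all $w,w'$ near $\bar w$ and all $u\in F(w)$ near $\bar u$.}
\]
Let $\Phi$ and $\Psi$ be the solution maps of (NSEP) and (NSFP). We write $\cD_\Phi,\cD_\Psi$ for the sets of solvable data, and $\cS_\Phi,\cS_\Psi$ for the sets of data with at least one stable solution. By the definition above, $\cS_\Phi$ and $\cS_\Psi$ are open.

Put $\cK=\cC\times\cQ$, $u=(x,y)$ and $T=(A\ \ {-B})$. Then (NSEP) reads $u\in\cK$, $Tu=c$. For (NSFP) we use the same notation with $l=m$, $B=I$, $c=-b$ and $y=Ax+b$.

\begin{theorem}[{\cite[Theorems~3.1 and~4.1]{HXY}}]\label{thm:crit}
Let $\cC$ and $\cQ$ be normally regular. A solution of either problem is stable if
\begin{equation}\label{eq:reg}
T^{\rm T}z\in-N(u;\cK)\ \Longrightarrow\ z=0.
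\end{equation}
Conversely, a stable solution with $x\ne0$ satisfies~\eqref{eq:reg}.
\end{theorem}

A solution $u$ of $Tu=c$ on a $C^1$ manifold $M$ is \emph{transversal} if $T$ maps the tangent space of $M$ at $u$ onto $\R^l$. By the implicit function theorem, the data with a transversal solution on $M$ form an open set.

\begin{lemma}\label{lem:trans}
If $\cC$ and $\cQ$ are normally regular, then a transversal solution on a $C^1$ manifold $M\subset\cK$ is stable.
\end{lemma}

\begin{proof}
Every vector of $N(u;\cK)$ is a regular normal, hence is orthogonal to the tangent space of $M$. Transversality now gives~\eqref{eq:reg}.
\end{proof}

\section{Split Equality Problems with H\"older Smooth Sets}

\begin{theorem}\label{thm:pos}
Let $\cC$ and $\cQ$ be closed, normally regular and piecewise $C^{1,\alpha}$ for some $\alpha\in(0,1]$. Then $\vol(\cD_\Phi\setminus\cS_\Phi)=0$.
\end{theorem}

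To prove the theorem, we change a datum while keeping one of its solutions. Most such changes make the solution transversal, with a margin that is a power of the size of the change. A maximal inequality then shows that the exceptional data form a null set.

First, we prove this inequality. For $0<\delta<1/e$, let $\nu$ be the probability measure with density $(2|t|\ln\frac1\delta)^{-1}$ on $\{\delta^2\le|t|\le\delta\}$. For a bounded Borel function $F\in L^2(\R^2\times\R^k)$ and $v\in\R$, put
\[
\mathcal A_vF(a,b,y)=\int F(a+t,b+vt,y)\,d\nu(t).
\]

\begin{lemma}\label{lem:max}
There is an absolute constant $K_1$ with the following property. For every such $F$, every $R\ge1$ and every integer $J\ge1$, there is $\theta\in[0,1]$ such that, with $V=(\theta+2^{-J}\mathbb Z)\cap[-R,R]$,
\[
\Big\|\max_{v\in V}|\mathcal A_vF|\Big\|_{L^2}\le\Big(2R+2+\frac{K_1J}{\ln(1/\delta)}\Big)\|F\|_{L^2}.
\]
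\end{lemma}

\begin{proof}
The Fourier transform $\widehat\nu(\zeta)=(\ln\frac1\delta)^{-1}\int_{\delta^2}^{\delta}\cos(t\zeta)\,dt/t$ is even, and
$\zeta\widehat\nu'(\zeta)=(\cos\delta\zeta-\cos\delta^2\zeta)/\ln\frac1\delta$. Hence
\[
|\widehat\nu(\zeta)-\widehat\nu(\zeta')|\le\frac{2}{\ln(1/\delta)}\,\big|\ln|\zeta/\zeta'|\big|\qquad(\zeta,\zeta'\ne0).
\]
The operator $\mathcal A_v$ has the multiplier $\widehat\nu(\xi+v\eta)$, where $\xi,\eta$ are dual to $a,b$. For $h>0$, Plancherel's theorem and the substitution $v=hs-\xi/\eta$ give
\begin{equation}\label{eq:incr}
\frac1h\int_\R\|\mathcal A_vF-\mathcal A_{v-h}F\|_{L^2}^2\,dv\le\frac{K_1^2\|F\|_{L^2}^2}{\ln^2(1/\delta)},
\qquad K_1^2:=4\int_\R\ln^2\Big|\frac{s}{s-1}\Big|\,ds<\infty.
\end{equation}
Put $G_j=\big(\sum_{v\in\theta+2^{-j}\mathbb Z}|\mathcal A_vF-\mathcal A_{v-2^{-j}}F|^2\big)^{1/2}$. Then $\int_0^1\|G_j\|_{L^2}^2\,d\theta$ is the left side of~\eqref{eq:incr} with $h=2^{-j}$.

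Round $v\in V$ down to $v_j\in\theta+2^{-j}\mathbb Z$. We have $v_J=v$ and $v_j-v_{j-1}\in\{0,2^{-j}\}$, so
\[
\max_{v\in V}|\mathcal A_vF|\le\sum_{v_0\in(\theta+\mathbb Z)\cap[-R-1,R]}|\mathcal A_{v_0}F|+\sum_{j=1}^JG_j.
\]
Each $\mathcal A_{v_0}$ has norm at most one on $L^2$. Taking norms and averaging over $\theta$ proves the lemma.
\end{proof}

Second, we treat a single manifold.

\begin{lemma}\label{lem:sard}
Let $M\subset\R^d$ be a $C^{1,\alpha}$ submanifold. For almost every $(T,c)\in\R^{l\times d}\times\R^l$, the equation $Tu=c$ either has no solution on $M$ or has a transversal one.
\end{lemma}

\begin{proof}
Let $p=\dim M$. If $p<l$, then $TM$ is null for each $T$, and Fubini's theorem applies. Let $p\ge l$.

The manifold is covered by countably many compact pieces which, after a permutation of the coordinates, have the form $X=g(Y)$. Here $Y\subset\R^p$ is a closed ball, and $g(s)=(s,\phi(s))$ is a $C^{1,\alpha}$ map of a larger concentric closed ball into $M$. Fix such a piece and a number $R\ge1+\max_{u\in X}|u|$. Let $Z$ be the set of data of norm at most $R$ with a solution in $X$ and no transversal solution on $M$. It is compact, and it suffices to prove that $\vol Z=0$. Below, $\delta$ is small, and $K$ denotes constants independent of $\delta$ and of the datum in $Z$.

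Take $w=(T,c)\in Z$ with a solution $u=g(s)\in X$. For $t\in[-\delta,\delta]^l$, define $w(t)=(T_t,c_t)$ by adding $t_i$ to $T_{ii}$ and $t_iu_i$ to $c_i$, for $i=1,\dots,l$. Then $T_tu=c_t$. Put $\psi(\xi)=g(s+(\xi,0))$ for small $\xi\in\R^l$, and
\[
E=T_t\nabla\psi(0)=T\nabla\psi(0)+\operatorname{diag}(t).
\]
Let $t$ have the law $\nu^{\otimes l}$, and let $D_0=1,D_1,\dots,D_l$ be the leading principal minors of $E$. Both $D_{i-1}$ and $D_i-t_iD_{i-1}$ depend only on $t_1,\dots,t_{i-1}$. The density of $\nu$ is at most $\delta^{-2}/2$, so the event $|D_i|<\delta^3|D_{i-1}|$ has probability at most $\delta$. Therefore
\begin{equation}\label{eq:det}
|\det E|\ge\beta:=\delta^{3l}
\end{equation}
with probability at least $1-l\delta\ge1/2$.

Suppose that~\eqref{eq:det} holds, so that $\|E^{-1}\|\le K/\beta$. Put $r=\beta^{2/\alpha}\le\beta^2$. We claim that no datum $(T',c')$ within distance $r^2$ of $w(t)$ belongs to $Z$. Indeed, $\varphi(\xi)=T'\psi(\xi)-c'$ satisfies
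\[
|\varphi(0)|\le Kr^2,\qquad\|\nabla\varphi(\xi)-E\|\le K(r^\alpha+r^2)\le K\beta^2\quad(|\xi|\le r).
\]
Thus $\xi\mapsto\xi-E^{-1}\varphi(\xi)$ has Lipschitz constant at most $K\beta$ on $\{|\xi|\le r\}$, and moves the origin by at most $K\beta r$. It has a fixed point, where $\varphi$ vanishes and $\nabla\varphi$ is invertible. This is a transversal solution, and the claim follows.

Let $J=\lceil\log_2r^{-2}\rceil$. The H\"older assumption has given us $J\le K\ln\frac1\delta$. Let $F_0$ be the indicator function of
\[
U_\delta=\{w':0<\operatorname{dist}(w',Z)\le R\delta\}.
\]
For $i=1,\dots,l$, apply Lemma~\ref{lem:max} to $F_{i-1}$ in the variables $(T_{ii},c_i)$. We get grids $V_i$ and functions $F_i=\max_{v\in V_i}\mathcal A_vF_{i-1}$ with $\|F_l\|_{L^2}^2\le K\vol U_\delta$.

For $w$ and $u$ as above, choose $v_i\in V_i$ with $|v_i-u_i|\le2^{-J}$. Replacing $u_i$ by $v_i$ in the definition of $w(t)$ gives a datum within $r^2$ of $w(t)$ and within $R\delta$ of $w$. It lies in $U_\delta$ whenever~\eqref{eq:det} holds. Hence $F_l\ge1/2$ on $Z$, and $\vol Z\le K\vol U_\delta$. The bounded sets $U_\delta$ decrease to the empty set as $\delta\downarrow0$, so $\vol Z=0$.
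\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:pos}]
The set $\cK$ is a countable union of $C^{1,\alpha}$ manifolds. Apply Lemma~\ref{lem:sard} to each of them, and then use Lemma~\ref{lem:trans}.
\end{proof}

Without the H\"older condition, the following remains true.

\begin{proposition}\label{prop:limits}
Let $\cC$ and $\cQ$ be closed, normally regular and piecewise $C^1$.
\begin{itemize}
\item[\rm(i)] We have $\vol(\cD_\Phi\setminus\cl\cS_\Phi)=0$. In particular, $\cS_\Phi$ meets every nonempty open subset of $\cD_\Phi$ in a set of positive measure.
\item[\rm(ii)] If $l=1$, then $\vol(\cD_\Phi\setminus\cS_\Phi)=0$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $\cK$ as a countable union of connected $C^1$ manifolds $M$. Those of dimension less than $l$ carry solutions only for a null set of data. If $Tu=c$, $u\in M$ and $\dim M\ge l$, then $u$ is transversal for data $(T',T'u)$ arbitrarily close to $(T,c)$. This proves~(i), since $\cS_\Phi$ is open.

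For $l=1$ and fixed $T$, the set $TM$ is an interval. Each compact subinterval is covered by the image under $T$ of a piecewise $C^1$ path in $M$. By Sard's theorem in one variable, almost every value is attained with nonzero derivative along the path, hence at a transversal solution. Fubini's theorem gives~(ii).
\end{proof}

\section{Split Equality Problems with $C^1$ Sets}

In this section $n\ge7$ and $3\le l\le n+m-4$. Let $G$ be the $l\times l$ matrix formed by columns $5,6,7$ and the last $l-3$ columns of $T$. We say that a map has \emph{logarithmic modulus of order $\gamma$} if its values at points at distance $r\le1/2$ differ by at most a constant times $(\ln\frac1r)^{-\gamma}$. For $\gamma>1$ this implies Dini continuity.

\begin{theorem}\label{thm:neg}
Let $n\ge7$, $3\le l\le n+m-4$ and $\gamma,\delta>0$. Let $\cW$ be a compact set of data on which $\det G\ne0$. There are a box $\cQ$ and a set $\cC$ such that
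\[
\cW\subset\cD_\Phi\qquad\text{and}\qquad\vol(\cW\cap\cS_\Phi)<\delta.
\]
The set $\cC$ is the image of a box under a $C^1$ diffeomorphism of $\R^n$ whose derivative has logarithmic modulus of order $\gamma$. In particular, both sets are compact, normally regular and piecewise $C^1$.
\end{theorem}

Given a probability density on the data, we may choose $\cW$ of probability close to one, and then $\delta$ small. The resulting problem is, with probability close to one, solvable and without stable solutions.

The theorem will follow from a version of Kaufman's example that works for a whole cube of linear perturbations. We write $f_S(s)=f(s)-Ss$ and $\I=[-1,1]^3$.

\begin{theorem}\label{thm:map}
Let $R\ge1$ and $\gamma,\delta>0$. There are a cube $D\subset\R^4$ and a $C^1$ map $f:\R^4\to\R^3$, whose derivative has logarithmic modulus of order $\gamma$, such that every $S\in\R^{3\times4}$ with $|S|\le R$ satisfies
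\[
f_S(D)\supset R\,\I\qquad\text{and}\qquad\vol f_S\big(\{s\in D:\nabla f(s)\ne S\}\big)<\delta.
\]
\end{theorem}

We build $f$ from nested affine pieces, called cells. Each cell is assigned a set of values, its shadow, which its descendants must cover for all $S$ near its slope. The descendants are arranged along slats whose inclination changes slowly. This preserves the covering for nearby $S$, and flattens the shadow at some moment for more distant $S$.

\medskip
\noindent\textbf{Stages and shapes.}
We use integers $\Lambda\ge2$, $\mu\ge\Lambda^{7+2\gamma}$ and $N_0$, chosen in this order. The number $\Lambda$ is an absolute constant, specified after Lemma~\ref{lem:cover}. The number $N_0$ is large in terms of $\mu,R,\delta$. All constants in $O(\cdot)$ are absolute. For $j\ge0$ put
\[
\eps_j=R\mu^{-j},\qquad N_j=N_0\Lambda^j.
\]
Divide $\{S:|S|\le R\}$ into closed cubes of half-side $\eps_j$. Their centers are the \emph{slopes of stage $j$}. Each has $\mu^{12}$ \emph{successors}, namely the slopes of stage $j+1$ in its cube.

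A stage consists of finitely many generations. Within stage $j$ we write $\eps=\eps_j$ and $N=N_j$. A generation has a scale $\sigma>0$, indices $i\in\{1,2,3\}$ and $q\in\{1,\dots,4\}$, and numbers
\[
\vartheta\in[N^{-3},1],\qquad\tau\in[-\tfrac12,\tfrac12],\qquad\text{with }\tau=0\text{ unless }\vartheta=N^{-3}.
\]
Let $H=\operatorname{diag}(h_1,h_2,h_3)$, where $h_i=\vartheta\sigma$ and the other two entries equal $\sigma$. Put
\[
L=\frac\tau\eps\,e_qe_i^{\rm T}\in\R^{4\times3},\qquad\rho=\frac{\sigma N^{-6}}\eps,\qquad\lambda=\frac{|\tau|\sigma N^{-3}}\eps.
\]
Let $\Delta\subset\R^4$ be the box centered at $0$ with half-side $\rho+2\lambda$ in direction $q$ and $\rho$ in the other directions. If $\vartheta=1$ and $\tau=0$, these objects do not depend on $(i,q)$.

Stage $0$ is one generation, with $\sigma=R$, $\vartheta=1$ and $\tau=0$. A \emph{step of stage $j\ge1$} produces a generation of that stage from the preceding generation, and divides the scale by $N_j$. Primes refer to the new generation. The stage opens with a \emph{splitting step}, which keeps $\vartheta=1$ and $\tau=0$. It continues with one round of \emph{ordinary steps} for each of the twelve pairs $(i,q)$. A round has three parts.
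\begin{enumerate}
\item With $\tau=0$, decrease $\vartheta$ from $1$ to $N^{-3}$, by a factor of at most $2$ per step.
\item Move $\tau$ from $0$ to $\frac12$, then to $-\frac12$, and back to $0$, subject to
\[
|\tau'-\tau|\le1/N,\qquad|\tau'|\le2|\tau|+N^{-3}/2.
\]
\item Increase $\vartheta$ to $1$, by a factor of at most $2$ per step.
\end{enumerate}
Passing from $\tau=0$ to $|\tau|=1/N$ takes $O(\ln N)$ steps. We may therefore fix a schedule with $O(N)$ steps in the stage.

In a splitting step, $\rho=\Lambda^6\mu^{-1}\sigma N^{-6}/\eps$. Hence every step of the stage satisfies
\begin{equation}\label{eq:sizes}
\begin{gathered}
\frac1{2N}\le\frac{h_k'}{h_k}\le\frac2N,\qquad\rho\le\frac{\sigma N^{-6}}\eps,\qquad\rho'=\frac{\sigma N^{-7}}\eps,\qquad\Delta'\subset\frac\mu N\Delta,\\
\diam\Delta=O(\sigma N^{-3}/\eps),\qquad\diam\Delta'=O(\sigma N^{-4}/\eps).
\end{gathered}
\end{equation}
In an ordinary step we also have $\rho'=\rho/N$ and $\Delta'\subset\frac2N\Delta$.

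\medskip
\noindent\textbf{Cells.}
A \emph{cell} is a pair $(p,a)$, where $p\in\R^4$ and $a:\R^4\to\R^3$ is affine. The linear part $P$ of $a$ is a slope of the cell's stage. The \emph{base} of the cell is $p+\Delta$. For a matrix $S$, its \emph{shadow} is
\[
o+\big(I-(S-P)L\big)H\I,\qquad\text{where }o=a(p)-Sp.
\]
Stage $0$ has the single cell $(0,0)$. Its base is the cube $D$, and its shadow is $R\,\I$.

In a step, each cell receives one child for each pair $(P',g)$. Here $P'=P$ in an ordinary step, $P'$ runs over the successors of $P$ in a splitting step, and
\[
g\in\mathcal G:=2(1-4/N)H'\mathbb Z^3\cap(H\I+H'\I).
\]
The child is
\begin{equation}\label{eq:child}
p'=p+Lg+d,\qquad a'(s)=a(s)+g+(P'-P)(s-p),
\end{equation}
with a displacement $d\in\R^4$, $|d|\le\rho/2$, chosen separately for each child. Each coordinate of $g$ takes $O(N)$ values, so a cell has $O(\mu^{12}N^3)$ children. With $\Theta=S-P'$, formula~\eqref{eq:child} gives
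\begin{equation}\label{eq:center}
o'=o+g-\Theta(Lg+d).
\end{equation}

First, we check that there is room for the children.

\begin{lemma}\label{lem:place}
The displacements can be chosen so that the boxes $p'+2\Delta'$ of the children of a cell are pairwise disjoint and lie in the interior of its base.
\end{lemma}

\begin{proof}
The vector $Lg$ is parallel to $e_q$ and has length at most $(1+2/N)\lambda$. By~\eqref{eq:sizes}, the inclusion holds for every $|d|\le\rho/2$ once $N_0$ is large.

Choose the displacements one at a time in this cube of volume $\rho^4$. A child already placed excludes a translate of $4\Delta'$. If $\lambda\le\rho$, such a translate has volume $O(\mu^4N^{-4})\rho^4$. The total excluded volume is then $O(\mu^{16}/N)\rho^4$.

If $\lambda>\rho$, the step is ordinary and $\vartheta=\vartheta'=N^{-3}$. Distinct points $Lg$ are at least $\lambda/N$ apart, and each is shared by $O(N^2)$ children. The side of $\Delta'$ in direction $q$ is $O(\lambda/N)$. Thus only $O(N^2(1+N\rho/\lambda))$ children exclude any part of the cube. Each excludes volume $O\big((\rho/N)^3\min\{\rho,\lambda/N\}\big)$, for a total of $O(1/N)\rho^4$. In both cases an admissible displacement remains.
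\end{proof}

Second, the children cover the shadow of their parent with little waste.

\begin{lemma}\label{lem:cover}
{\rm(i)} Let $P'$ be the slope of a child of a cell, and let $|S-P'|\le\eps$. Then the shadow of the cell is covered by the shadows of its children of slope $P'$.

{\rm(ii)} There is an absolute constant $K_0\ge1$ such that, in each generation of stage $j$, the number of cells of a given slope is at most $R^3K_0^j/\det H$.
\end{lemma}

\begin{proof}
(i) Either $P'=P$ or $L=0$, so $(S-P)L=\Theta L$. Every point of $H\I$ has the form $g+H'\xi$ with $g\in\mathcal G$ and $|\xi|\le1-4/N$. By~\eqref{eq:center}, we need $\xi'\in\I$ with
\[
(I-\Theta L)H'\xi+\Theta d=(I-\Theta L')H'\xi'.
\]
Put $E=I-(H')^{-1}\Theta LH'$ and $E'=I-(H')^{-1}\Theta L'H'$. The matrix $I-E$ vanishes outside column $i$, whose entries are $\tau\Theta_{kq}h_i'/(\eps h_k')$. The same holds for $I-E'$ with $\tau'$. Since $h_i'\le h_k'$, we get $\|(E')^{-1}\|\le2$ and $\|E-E'\|\le1/N$. Moreover,
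\[
|(H')^{-1}\Theta d|\le\frac{2\eps\rho}{\sigma N^{-4}}\le\frac1N.
\]
The solution $\xi'=\xi+(E')^{-1}\big((E-E')\xi+(H')^{-1}\Theta d\big)$ is therefore within $4/N$ of $\xi$, and belongs to $\I$.

(ii) By~\eqref{eq:sizes},
\[
\#\mathcal G\le\prod_{k=1}^3\Big(\frac{h_k+h_k'}{(1-4/N)h_k'}+1\Big)\le\big(1+O(1/N)\big)\frac{\det H}{\det H'}.
\]
A stage has $O(N)$ steps, so the product of the factors $1+O(1/N)$ over a stage is bounded by an absolute constant.
\end{proof}

We now fix $\Lambda=\lceil2K_0\rceil$.

Third, we define the map. For each child take a smooth cutoff $\chi'$ with values in $[0,1]$, equal to $1$ on $p'+\Delta'$ and supported in $p'+2\Delta'$. All these cutoffs are obtained from a fixed one by translation and coordinatewise scaling. Number the generations consecutively, and put
\[
f^0=0,\qquad f^{k+1}=f^k+\sum\chi'\,(a'-a).
\]
The sum runs over the cells $(p',a')$ of generation $k+1$, with $(p,a)$ denoting the parent. By Lemma~\ref{lem:place}, $f^k=a$ on the base of each cell of generation $k$.

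\begin{lemma}\label{lem:smooth}
The maps $f^k$ converge in $C^1$ to a map $f$ whose derivative has logarithmic modulus of order $\gamma$. On the base of a cell of stage $j$,
\begin{equation}\label{eq:close}
|f-a|\le4\sigma,\qquad|\nabla f-P|=O(\eta_j),\qquad\text{where }\eta_j=N_j^7\eps_j.
\end{equation}
\end{lemma}

\begin{proof}
In a step of stage $j$ we have $|P'-P|\le\mu\eps$. By~\eqref{eq:sizes} and~\eqref{eq:child}, $|a'-a|\le3\sigma$ on the parent's base. The term $\chi'(a'-a)$ thus has first derivatives $O(\sigma/\rho'+\mu\eps)=O(\eta_j)$ and second derivatives $O(\eta_j/\rho')$. By the choice of $\mu$, the sequence $\eta_j$ decreases and $\eta_jN_j^{2\gamma}$ is bounded.

Let $s$ lie in the base of a cell of generation $k$, stage $j$ and slope $P$, and let $k'\ge k$. Take the last cell of generation at most $k'$ whose base contains $s$. Its slope is within $\eps_j$ of $P$, and differs from $\nabla f^{k'}(s)$ by the derivative of at most one term $\chi'(a'-a)$. Hence $|\nabla f^{k'}(s)-P|=O(\eta_j)$. Outside the bases of generation $k$ we have $f^{k'}=f^k$. Together with the bound on $a'-a$, this proves the convergence, \eqref{eq:close}, and $\sup|\nabla f-\nabla f^k|=O(\eta_j)$.

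There are $O(N_j)$ steps up to the end of stage $j$, and each divides the scale by at most $N_j$. So the second derivatives of $f^k$ are bounded by $\exp(MN_j^2)$, with $M$ independent of $j$. Increasing $M$, we obtain
\[
|\nabla f(s)-\nabla f(s')|\le MN_j^{-2\gamma}+\exp(MN_j^2)\,|s-s'|\qquad(j\ge1).
\]
For small $r=|s-s'|$, take the largest $j$ with $MN_j^2\le\frac12\ln\frac1r$. This gives the stated modulus.
\end{proof}

Fourth, we estimate two kinds of images. The \emph{remainder} of a cell is its base minus the bases of its children.

\begin{lemma}\label{lem:vol}
Let $j\ge1$ and $|S|\le R$.

{\rm(i)} Consider a parent cell in a step of stage $j$. If its slope and the slopes of its children are within $3\mu\eps$ of $S$, then $f_S$ maps its remainder into a set of volume $O(\mu^{14}N^{-2})\det H$.

{\rm(ii)} Let $P$ be a slope of stage $j$ with $2\eps<|S-P|\le3\mu\eps$. Then $f_S$ maps the union of the bases of the cells of slope $P$ in the last generation of stage $j$ into a set of volume $O(\mu/N)R^3K_0^j$.
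\end{lemma}

\begin{proof}
(i) Outside the boxes $p'+2\Delta'$ we have $f=a$. By~\eqref{eq:sizes}, this part of the remainder has an image of diameter $O(\mu\sigma N^{-3})$.

On the part of the remainder in $p'+2\Delta'$, we have $f=(1-\chi')a+\chi'a'$. Its image lies within $O(\mu\sigma N^{-4})$ of the segment from $a(p')-Sp'$ to $a'(p')-Sp'$. This segment has length at most $3\sigma$, so in $\R^3$ the image has volume $O(\mu^2\sigma^3N^{-8})$. Summing over the $O(\mu^{12}N^3)$ children gives a total of $O(\mu^{14}\sigma^3N^{-5})$. Finally, $\det H\ge\sigma^3N^{-3}$.

(ii) Put $\Theta=S-P$ and choose $(i,q)$ with $|\Theta_{iq}|>2\eps$. In the round for $(i,q)$, some generation has $\vartheta=N^{-3}$ and $|\tau-\eps/\Theta_{iq}|\le1/N$. For this generation,
\[
|1-\tau\Theta_{iq}/\eps|\le3\mu/N.
\]
Let $\sigma$ and $H$ refer to it. Fix one of its cells of slope $P$, and follow any line of descendants to the end of the stage.

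By~\eqref{eq:center}, the first step changes coordinate $i$ of the point $o$ by
\[
(1-\tau\Theta_{iq}/\eps)g_i-(\Theta d)_i=O(\mu\sigma N^{-4}).
\]
In a step whose parent has scale $\tilde\sigma$ and diagonal entries $\tilde h_k$, coordinate $k$ of $o$ changes by at most $2\tilde h_k+O(\mu\tilde\sigma N^{-3})$. Each step multiplies $\tilde h_k$ and $\tilde\sigma$ by at most $2/N$. The total change is therefore $O(\mu\sigma N^{-4})$ in coordinate $i$, and $O(\sigma)$ in the other two coordinates.

At least $3\log_2N\ge4$ steps are needed to bring $\vartheta$ back to $1$. Hence the last generation has scale $\sigma^*\le\sigma N^{-4}$. On the base of each descendant in that generation, $f_S$ is within $O(\sigma^*)$ of the corresponding point $o$, by~\eqref{eq:close} and the size of the base. All these bases are thus mapped into one box of volume
\[
O(\mu\sigma^3N^{-4})=O(\mu/N)\det H.
\]
Now sum over the cells of slope $P$ in the chosen generation, using Lemma~\ref{lem:cover}(ii).
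\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:map}]
Fix $S$ with $|S|\le R$, and let $v\in R\,\I$. Choose nested slope cubes containing $S$. Lemma~\ref{lem:cover}(i) gives an infinite line of cells, with the centers of these cubes as slopes, whose shadows contain $v$. For each of them, $|a(p)-Sp-v|\le2\sigma$. Their bases shrink to a point $s\in D$, and~\eqref{eq:close} gives $f_S(s)=v$.

Call a slope $P$ of stage $j$ \emph{near} if $|S-P|\le2\eps_j$. There are at most $3^{12}$ near slopes in each stage, and the slope of stage $0$ is near. A near slope of stage $j-1$ and all its successors are within $3\mu\eps_j$ of $S$.

Let $D_j$ be the union of the bases of the cells with near slopes in the last generation of stage $j$. Then $D_0=D$, and $\nabla f=S$ on $\bigcap_jD_j$ by~\eqref{eq:close}. So every $s\in D$ with $\nabla f(s)\ne S$ lies in some $D_{j-1}\setminus D_j$. Such a point lies either in a remainder covered by Lemma~\ref{lem:vol}(i), or in a base covered by Lemma~\ref{lem:vol}(ii). Only $O(\mu^{12})$ slopes and $O(N_j)$ steps are involved. With Lemma~\ref{lem:cover}(ii), we get
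\[
\vol f_S(D_{j-1}\setminus D_j)=O\big(\mu^{26}R^3K_0^j/N_j\big)=O\big(\mu^{26}R^32^{-j}/N_0\big).
\]
The sum over $j$ is less than $\delta$ when $N_0$ is large.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:neg}]
Write $u=(x,y)$ as
\[
u=(s,t,u',u'')\in\R^4\times\R^3\times\R^{n+m-l-4}\times\R^{l-3}.
\]
For a datum in $\cW$ and $u'=0$, multiplication by $G^{-1}$ turns $Tu=c$ into
\[
t=Ss+v,\qquad u''=S's+v'.
\]
Here $S$ and $S'$ depend continuously on $T$, and $(v,v')=G^{-1}c$. Choose $R\ge1$ bounding $|S|,|S'|,|v|,|v'|$ on $\cW$. Take $D$ and $f$ from Theorem~\ref{thm:map}, with a small number $\delta'$ in place of $\delta$. Choose $R'>R+4R\max_{s\in D}|s|$ and put
\[
\cK=\{(s,f(s)):s\in D\}\times\{0\}\times[-R',R']^{l-3}.
\]
Since $n\ge7$, this set is a product $\cC\times\cQ$. The set $\cQ$ is a box, and $\cC$ is the image of a box under the diffeomorphism that replaces $t$ by $t+f(s)$.

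For data in $\cW$, the solutions correspond exactly to the points $s\in D$ with $f_S(s)=v$. Hence $\cW\subset\cD_\Phi$.

Suppose that $\nabla f(s)=S$ at a solution. Take $\zeta\in\R^3\setminus\{0\}$ and $z=(G^{\rm T})^{-1}(\zeta,0)$. Then $T^{\rm T}z$ has the form $(-\nabla f(s)^{\rm T}\zeta,\zeta,*,0)$. This vector and its negative are normal to $\cK$, so~\eqref{eq:reg} fails. If $v\ne0$, then $x\ne0$, and the solution is unstable by Theorem~\ref{thm:crit}.

Thus a datum in $\cW\cap\cS_\Phi$ has $v\in\{0\}\cup f_S(\{s\in D:\nabla f(s)\ne S\})$. For fixed $T$, this confines $c$ to a set of measure at most $|\det G|(2R)^{l-3}\delta'$. By Fubini's theorem, a sufficiently small $\delta'$ gives $\vol(\cW\cap\cS_\Phi)<\delta$.
\end{proof}

\section{Split Feasibility Problems}

\begin{theorem}\label{thm:sfp}
{\rm(i)} Let $\cC$ and $\cQ$ be closed, normally regular and piecewise $C^1$. Then $\vol(\cD_\Psi\setminus\cl\cS_\Psi)=0$. If $m=1$, or if both sets are piecewise $C^{1,\alpha}$ for some $\alpha\in(0,1]$, then $\vol(\cD_\Psi\setminus\cS_\Psi)=0$.

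{\rm(ii)} Let $n\ge7$, $m\ge3$ and $\gamma,\delta>0$. Let $\cW$ be a compact set of data $(A,b)$ on which the minor of $A$ with rows $1,2,3$ and columns $5,6,7$ does not vanish. There are sets $\cC,\cQ$ of the form described in Theorem~\ref{thm:neg} such that $\cW\subset\cD_\Psi$ and $\vol(\cW\cap\cS_\Psi)<\delta$.
\end{theorem}

\begin{proof}
(i) Take $l=m$. For invertible $B$, the solutions of (NSEP) with datum $(BA,B,-Bb)$ are the pairs $(x,Ax+b)$ with $x\in\Psi(A,b)$. If such a pair is stable, then so is $x$: apply the definition with $B$ held fixed.

The map $(A,b,B)\mapsto(BA,B,-Bb)$, with $B\in GL_m$, is a diffeomorphism onto the open set of data with $\det B\ne0$. It sends $(\cD_\Psi\setminus\cS_\Psi)\times GL_m$ into $\cD_\Phi\setminus\cS_\Phi$, and $(\cD_\Psi\setminus\cl\cS_\Psi)\times GL_m$ into $\cD_\Phi\setminus\cl\cS_\Phi$. The assertions follow from Theorem~\ref{thm:pos}, Proposition~\ref{prop:limits} and Fubini's theorem.

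(ii) For $l=m$ and $T=(A\ \ {-I})$, the determinant of $G$ equals the stated minor up to sign. The proof of Theorem~\ref{thm:neg} bounds the measure of the relevant right-hand sides for each fixed $T$. It therefore applies with $c=-b$, followed by integration over $A$.
\end{proof}

\section{Illustrative Examples}

The first example places the two results side by side.

\begin{ex}
Let $f:\R^p\to\R^l$ be $C^{1,\alpha}$, and let $M$ be its graph. For $T=(T_1\ \ T_2)$ with $T_2\in\R^{l\times l}$ invertible, the equation $Tu=c$ on $M$ becomes
\[
f(s)-Ss=v,\qquad S=-T_2^{-1}T_1,\quad v=T_2^{-1}c.
\]
By Lemma~\ref{lem:sard} and Fubini's theorem, for almost every $(S,v)$ this equation is either unsolvable or has a solution at which $\nabla f(s)-S$ is onto.

For the map of Theorem~\ref{thm:map}, restricted to $D$, the equation is solvable for all $|S|,|v|\le R$. Yet for each such $S$, and all $v$ outside a set of volume less than $\delta$, every solution has $\nabla f(s)-S=0$.
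\end{ex}

The second example shows that normal regularity cannot be omitted from Theorem~\ref{thm:sfp}(i).

\begin{ex}
Let $n=2$, $m=1$, $\cQ=\{0\}$ and
\[
\cC=\big([1,2]\times\{0\}\big)\cup\{(1+i/k,\,1/k):k\ge1,\ 0\le i\le k\},
\]
with $i,k$ integers. This compact set is the union of an open segment and countably many points. The problem (NSFP) is solvable for an open set of data, namely whenever the line $Ax+b=0$ crosses the open segment.

No solution $x$ is stable. Indeed, $x$ is a limit of isolated points $x^k$ of $\cC$, and $x^k\in\Psi(A,-Ax^k)$. Stability would give, for a fixed large $k$, solutions for $(A,b')$ tending to $x^k$ as $b'\to-Ax^k$. They would eventually equal $x^k$, which is impossible for $b'\ne-Ax^k$.
\end{ex}

\section{Conclusions}

For normally regular, piecewise $C^{1,\alpha}$ sets, almost every solvable split problem has a solution satisfying the stability condition of~\cite{HXY}, whatever the exponent $\alpha>0$ and the dimensions. This conclusion does not follow from normal regularity alone. It fails for piecewise $C^1$ sets with Dini continuous derivatives, already for (NSFP) with $n=7$ and $\cQ=\{0\}\subset\R^3$.

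We have not determined whether it can fail with two equations, or in smaller dimensions. The exact borderline between logarithmic and H\"older moduli of continuity is also left open.

\end{document}
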